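# Polynomial-Time Simulation of Inverse Wishart Stochastic Volatilities When the Degrees of Freedom Are at Least of Order $p\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the stochastic volatility model for $p$ series and $T$ periods in which the precision matrices follow a Wishart autoregressive process with $n$ degrees of freedom. The parameters are held fixed, and the autoregressive matrix is nonsingular with norm at most $\rho\le1$ in the metric of the innovations. We require an integer $n\ge 2p+1+(4p+3)\Lambda$, where $\Lambda\le 1+\log\min\{T,1/(1-\rho)\}$ measures persistence. Under these conditions, and for every data set, the posterior of the precision matrices satisfies a Poincaré inequality with constant 4, although it is in general not log-concave. As a consequence, a Gibbs sampler with a log-concave volatility step has spectral gap at least $1/(2p-1)$. Furthermore, an elementary Metropolis algorithm simulates all the volatility matrices jointly, and approximates the likelihood to relative error $\epsilon$, in time polynomial in $p$, $n$, $T$ and $1/\epsilon$.

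JEL: C11, C15, C32

Keywords: Markov Chain Monte Carlo, Multivariate Stochastic Volatility, Wishart Processes, Spectral Gap.

## 1 Introduction

Bayesian inference in stochastic volatility models requires simulating the whole path of volatilities. For a single series there are several good ways of doing so. Kim et al. (1998) approximate the likelihood of the log-normal model with a mixture of normals. León-González (2019) takes the precision to be an autoregressive gamma process and draws the path jointly given auxiliary variables. León-González and Majoni (2024) express the likelihood of that model as an infinite series. Chan (2026) gives an exact rejection sampler for scalar states with Gaussian dynamics.

Much less is known when an entire covariance matrix varies over time. Philipov and Glickman (2006) update one matrix at a time. Fox and West (2011) construct a joint proposal, but they point out that its acceptance rate decays exponentially in $T$ and turn to local updates. The matrix version of the autoregressive gamma process is the Wishart autoregressive process of Gourieroux et al. (2009). Models of this type have been fitted by slice sampling (Wilson and Ghahramani (2011)) and by variational approximation (Heaukulani and van der Wilk (2019)). Exact recursions exist for the different, random walk type of evolution in Uhlig (1997) and Windle and Carvalho (2014).

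A related literature asks when inference on a high-dimensional latent state is tractable. In our model the state has dimension $p(p+1)/2$, which rules out grids. Standard particle filters also deteriorate exponentially with dimension (see Rebeschini and van Handel (2015)). Whiteley (2017) obtains dimension-free filter stability for linear Gaussian states with log-concave likelihoods. Andrieu et al. (2024) give explicit bounds for Metropolis algorithms on smooth, strongly log-concave targets. Neither result applies here. We know of no earlier guarantee that is polynomial in both $p$ and $T$ for a Wishart autoregressive volatility model.

The purpose of this paper is to provide one. We fix the parameters and impose Assumption 1 below, which asks for a non-expanding autoregression and for $n$ at least a logarithmic multiple of $p$. For arbitrary data we then prove:

- a Poincaré inequality for the posterior, with a universal constant (Proposition 2);
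- a spectral gap for a Gibbs sampler that depends only on $p$ (Proposition 4);
- polynomial-time algorithms for the posterior and the likelihood (Propositions 5 and 6).

The precision matrices are singular unless $n\ge p$, so the condition on $n$ is within a logarithmic factor of the least possible.

The argument differs from previous work in two main aspects. Firstly, it does not need the transition to preserve log-concavity, a property that is very restrictive (Kolesnikov (2001)). We measure how much concavity one Wishart transition can destroy, and show that one observation restores more than that. Secondly, we control the loss by a gradient estimate for the backward filter that is uniform in the data. This estimate is in the spirit of Li and Yau (1986), and comes from a subharmonicity property of determinants. The idea of completing the data so that the volatility path becomes tractable is taken from León-González (2019).

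Section 2 describes the model and its posterior, and Section 3 presents the algorithms. Section 4 bounds their efficiency and Section 5 concludes. Proofs are in the appendix.

## 2 Models

### 2.1 The Wishart Autoregressive Process (WAR)

Let $y_t$ be a $p\times1$ vector of observations, net of any regression mean, for $t=1,\dots,T$ with $T\ge2$. The model is:

$$y_t=K_t^{-1/2}e_t,\qquad K_t=Z_tZ_t',\qquad Z_1=\Omega_1^{1/2}\varepsilon_1,\qquad Z_t=AZ_{t-1}+\Omega^{1/2}\varepsilon_t. \tag{1}$$

The vectors $e_t$ and the $p\times n$ matrices $\varepsilon_t$ have independent standard normal entries. The matrices $\Omega_1$ and $\Omega$ are positive definite and $A$ is nonsingular. Each volatility matrix $K_t^{-1}$ is therefore inverse Wishart. The case $p=1$ is the ARG model of León-González (2019) with integer $n$.

**Assumption 1** *For some $\rho\in(0,1]$, $A'\Omega^{-1}A\preceq\rho^2\Omega^{-1}$ and*

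$$n\ge 2p+1+(4p+3)\Lambda,\qquad\text{where }\Lambda=\sum_{j=1}^{T}\frac{\rho^{j-1}}{j}.$$

Note that $1\le\Lambda\le1+\log\min\{T,1/(1-\rho)\}$. The first condition holds for $A=\rho I$ with any $\Omega$, including the random walk. It also holds for every stationary time-reversible autoregression. When $\rho=0.98$ we have $\Lambda<4$, so $n\ge18p+13$ suffices for all $T$.

### 2.2 The Posterior of the Volatilities

Write $\Omega_t=\Omega$ for $t\ge2$. Starting from $R_T=y_Ty_T'$, define recursively:

$$Q_t=\Omega_t^{-1}+R_t,\qquad A_t=Q_t^{-1}\Omega^{-1}A,\qquad R_{t-1}=y_{t-1}y_{t-1}'+A'(\Omega^{-1}-\Omega^{-1}Q_t^{-1}\Omega^{-1})A.$$

We parameterize the path by $p\times n$ matrices $\eta=(\eta_1,\dots,\eta_T)$:

$$Z_0=0,\qquad Z_t=A_tZ_{t-1}+Q_t^{-1/2}\eta_t. \tag{2}$$

Let $\gamma$ be the standard normal law of $\eta$, and define:

$$\ell(\eta)=\tfrac12\sum_{t=1}^T\log\det K_t,\qquad \mathcal I(\nu)=E_\gamma e^{\nu\ell},\qquad \pi_\nu(d\eta)=\frac{e^{\nu\ell(\eta)}\gamma(d\eta)}{\mathcal I(\nu)}.$$

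**Proposition 1** *The posterior of $\eta$ is $\pi_1$, and the likelihood is*

$$p(y)=(2\pi)^{-pT/2}\,\mathcal I(1)\prod_{t=1}^T(\det\Omega_t\det Q_t)^{-n/2}.$$

The density of $\pi_1$ is even and vanishes at the origin, so it is not log-concave. In general neither is the posterior density of $K_{1:T}=(K_1,\dots,K_T)$. To see this take $A=\rho I$, $\Omega=I$ and $K_t=cI$ for all $t$. The transition density is proportional to

$$c^{p(n-p-1)/2}e^{-cp(1+\rho^2)/2}\int e^{\rho c\,\mathrm{tr}\,O_{11}}dO.$$

The integral runs over $p\times n$ matrices with orthonormal rows, and $O_{11}$ is the leading $p\times p$ block. By Laplace's method, the log posterior as $c\to\infty$ is an affine function of $c$ plus

$$\tfrac p4\,[\,2(n-p)-(T-1)(p-1)\,]\log c+o(1).$$

For $p\ge2$ and large $T$ the coefficient of $\log c$ is negative, so the log posterior is not concave.

The main result is that the posterior nevertheless has the variance bound of a strongly log-concave law. We write $\nabla_tf$ for the symmetric matrix gradient of $f$ with respect to $K_t$.

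**Proposition 2** *Let Assumption 1 hold and let $0<\nu\le1$. For all data, and every bounded $C^1$ function $f(K_{1:T})$ for which each $\mathrm{tr}[(K_t\nabla_tf)^2]$ is bounded,*

$$\mathrm{var}_{\pi_\nu}(f)\le\frac4\nu\sum_{t=1}^TE_{\pi_\nu}\mathrm{tr}\big[(K_t\nabla_tf)^2\big]. \tag{3}$$

*In addition, the backward likelihood $p(y_{t:T}|K_t)$ is log-concave in $K_t$ for every $t$.*

For $\nu=1$ the constant 4 is within a factor of two of the best possible. Take $A=I$, $y=0$ and $f=\sum_t\log\det K_t$, to which (3) extends by truncation. As $\Omega\to0$ all the $K_t$ merge into one Wishart matrix with $n+T$ degrees of freedom. The variance of $f$ is then at least $2pT^2/(n+T)$, whereas the sum in (3) equals $pT$. Finally, let $T\to\infty$ with $n$ of order $p\log T$.

## 3 Computation by Markov Chain Monte Carlo

### 3.1 Gibbs Sampling with Auxiliary Observations

For $t\ge2$ define

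$$B_t=\begin{pmatrix}K_{t-1}&C_t\\C_t'&K_t\end{pmatrix},\qquad C_t=Z_{t-1}Z_t',\qquad W_t=K_t-C_t'K_{t-1}^{-1}C_t.$$

The vector $B=(K_{1:T},C_{2:T})$ ranges over the convex cone on which every $B_t$ is positive definite. These are the usual coordinates for Wishart laws on decomposable graphs (Dawid and Lauritzen (1993), Letac and Massam (2007)).

Given the path, let $w$ consist of $m$ independent $N(0,K_t^{-1})$ vectors for each period. From now on we write

$$a=(n-2p-1)/2,\qquad b=n-p-1.$$

**Proposition 3** *Let $n\ge2p+1$. Under $\pi_\nu$, the density of $B|w$ is proportional to*

$$e^{-\mathrm{lin}(B)}\,(\det K_1)^{b/2}\prod_{t=2}^T\frac{(\det W_t)^a}{(\det K_{t-1})^{p/2}}\prod_{t=1}^T(\det K_t)^{(\nu+m)/2}, \tag{4}$$

*where $\mathrm{lin}(B)$ is linear in $B$. This density is log-concave whenever $\nu+m\ge p$.*

Thus $p-1$ auxiliary observations per period make the posterior log-concave, which suggests the first algorithm.

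**The w-Gibbs**

- Generate $w|B$ with $m=p-1$ (independent normals).
- Generate $B|w$ (one joint draw from the log-concave density (4), with $\nu=1$).

### 3.2 A Metropolis Algorithm with Gaussian Proposals

The second step of the w-Gibbs needs a general purpose log-concave sampler. The next algorithm needs only normal and uniform draws. It is the preconditioned Crank–Nicolson method (see Cotter et al. (2013)) applied to (2). Set $\delta^2=1/(pT+1)$ and start from $\eta\sim\gamma$.

**The η-Metropolis for $\pi_\nu$**

- With probability $1/2$, keep the current value.
- Otherwise generate $G\sim\gamma$ and propose $\tilde\eta=\sqrt{1-\delta^2}\,\eta+\delta G$.
- Accept the proposal with probability $\min\{1,e^{\nu(\ell(\tilde\eta)-\ell(\eta))}\}$.

Each accepted proposal moves all the volatility matrices, and an iteration costs $O(np^2T)$ operations.

## 4 Bounds on the Efficiency of the Algorithms

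The following results hold for every data set. We count operations in exact real arithmetic, with normal and uniform draws at unit cost.

**Proposition 4** *Under Assumption 1, the w-Gibbs has spectral gap at least $1/(2p-1)$.*

**Proposition 5** *Under Assumption 1, for $0<\nu\le1$ the η-Metropolis has spectral gap at least $\nu/(5000\,np^2T^7)$. For $\epsilon\in(0,1)$, its law is within $\epsilon$ of $\pi_\nu$ in total variation after*

$$O\big(\nu^{-1}np^3T^8\log(T/\epsilon)\big)$$

*iterations, where the implied constant is universal.*

**Proposition 6** *Under Assumption 1, there is a randomized algorithm that returns $\hat p$ with $|\hat p/p(y)-1|\le\epsilon$, with probability at least $3/4$. Its number of operations is bounded by a fixed polynomial in $p$, $n$, $T$ and $1/\epsilon$.*

None of these bounds involves the size of the observations, their collinearity, or the conditioning of $\Omega$. Persistence enters only through Assumption 1. The exponents in Proposition 5 have not been optimized and are too large to guide the choice of run length.

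## 5 Conclusions

Under Assumption 1 and for fixed parameters, the posterior of the WAR volatility model can be simulated, and its likelihood approximated, in polynomial time for any data. The reason is that each observation supplies more concavity than each transition removes.

Two limitations remain. The condition on $n$ excludes very heavy tails, such as those given by the estimate $n\approx6$ in León-González (2019). We do not know whether a Poincaré inequality with a universal constant persists when $n$ is close to $p$. Also, we have not analyzed the mixing of samplers that update the parameters together with the volatilities.

## Appendix

### Notation and Standard Results

We write $|\cdot|$ for the Frobenius norm. For symmetric $X,U$ and $K\succ0$, let $\langle X,U\rangle_K=\mathrm{tr}(K^{-1}XK^{-1}U)$, with norm $\|X\|_K$. The first two derivatives of $F$ in direction $U$ are $DF[U]$ and $D^2F[U]$, and $DF$ is identified with the gradient. In particular $D^2\log\det K[X]=-\|X\|_K^2$. Unless otherwise indicated, expectations are under $\pi_\nu$. Assumption 1 gives $2a\ge4p+3$, $b\ge5p+3$ and $n\ge10$.

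Under $Z\mapsto ZZ'$, Lebesgue measure on $p\times k$ matrices, $k\ge p$, maps to a multiple of $(\det K)^{(k-p-1)/2}dK$ (Muirhead (1982)).

We use the inequality of Brascamp and Lieb (1976) in the following form (see also Bobkov and Ledoux (2000)). Let $e^{-\mathcal V}$ be a probability density on an open convex set, with $\mathcal V\in C^2$ and $D^2\mathcal V\succ0$. Then every square integrable $C^1$ function $F$ satisfies

$$\mathrm{var}(F)\le E\sup_U\{2DF[U]-D^2\mathcal V[U]\}. \tag{BL}$$

### Proof of Proposition 1

The density of $y_t|K_t$ is $(2\pi)^{-p/2}(\det K_t)^{1/2}\exp\{-\frac12\mathrm{tr}(Z_t'y_ty_t'Z_t)\}$. Multiply these densities by the prior and complete the square in $Z_T,Z_{T-1},\dots,Z_1$. The total exponent becomes $-|\eta|^2/2$. The change of variables (2) has Jacobian $\prod_t(\det Q_t)^{-n/2}$, which gives both statements. ∎

### Proof of Proposition 2

**Reduction to a random walk.** By backward induction, $R_t\succeq0$ and $Q_t\succeq\Omega_t^{-1}$. Let $\Phi_1=I$ and $\Phi_t=A_t\Phi_{t-1}$. Under $\gamma$, the columns of $\Phi_t^{-1}Z_t$ are independent random walks whose increments have covariance $\Sigma_t=(\Phi_t'Q_t\Phi_t)^{-1}$. For $2\le t<T$,

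$$\Sigma_{t+1}^{-1}=\Phi_t'A'\Omega^{-1}Q_{t+1}^{-1}\Omega^{-1}A\Phi_t\preceq\Phi_t'A'\Omega^{-1}A\Phi_t\preceq\rho^2\Phi_t'\Omega^{-1}\Phi_t\preceq\rho^2\Sigma_t^{-1}.$$

Write $\Sigma_{t:r}=\Sigma_t+\dots+\Sigma_r$. The inequality of arithmetic and geometric means gives $\Sigma_{t:t+j-1}\succeq j\rho^{-(j-1)}\Sigma_t$ for $t\ge2$. Hence, for $t\ge2$ and whatever the data,

$$\sum_{r\ge t}\Sigma_{t:r}^{-1}\preceq\Lambda\Sigma_t^{-1},\qquad\sum_{r>t}\Sigma_{t+1:r}^{-1}\preceq\Lambda\Sigma_t^{-1}. \tag{5}$$

Multiplying $Z_t$ by a fixed nonsingular matrix changes $\ell$ by a constant and leaves the form of (3) unchanged. So for the rest of this proof $Z_t$ denotes the random walk.

Define the backward filter and its logarithmic gradient:

$$v_t(K)=E_\gamma\Big[\prod_{r>t}(\det K_r)^{\nu/2}\,\Big|\,Z_tZ_t'=K\Big],\qquad P_t=D\log v_t,\qquad\phi_t=\tfrac\nu2\log\det K+\log v_t.$$

By rotation invariance $v_t$ is well defined and $K_{1:T}$ is a Markov chain under $\pi_\nu$.

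The following facts justify the differentiations and integrations by parts in $Z$ that we use.

- As a Gaussian convolution, $v_t(ZZ')$ is positive and smooth, with polynomially bounded derivatives.
- The derivatives of order $k\le2$ of $(\det ZZ')^{\nu/2}$ are bounded by a constant times $(\det K)^{\nu/2}|K^{-1}|^{k/2}$.
- Since $n-p+1>4$, $|K^{-1}|$ is square integrable under nondegenerate normal laws, and $Z$ keeps full rank on almost every line with a given direction.

**Subharmonicity.** Call a function of $Z$ *row subharmonic* if it is subharmonic, or identically $-\infty$, on every set $\{Z+ug':g\in\mathcal S\}$, where $u\in\mathbb R^p$ and $\mathcal S\subset\mathbb R^n$ is a subspace of dimension at least $p+1$. Let $\Delta_u$ be the Laplacian in $g\in\mathbb R^n$, at $g=0$.

**Lemma 1** *(i) The function $\log\det ZZ'$ is row subharmonic. So is every function*

$$e^{\mathrm{tr}\,H_0'Z}\prod_j\det\big[(H_jZ+G_j)(H_jZ+G_j)'\big]^{\nu/2},$$

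*and every continuous average of such functions.*

*(ii) If $F(ZZ')$ is continuous and row subharmonic, then $F(K+\tau uu')\ge F(K)$ for $\tau\ge0$. If $F$ is also smooth, then $\Delta_uF\ge2b\,u'(DF)u$.*

*Proof.* (i) After a row operation we may suppose that $u$ is the first coordinate vector. The determinant is then a constant times $|\Pi(z+g)|^2$, where $z$ is the first row and $\Pi$ projects orthogonally to the other rows. Let $\Pi_{\mathcal S}$ be the projection on $\mathcal S$, so that $\mathrm{tr}(\Pi_{\mathcal S}\Pi)\ge(p+1)-(p-1)=2$. For $s=\epsilon+|\Pi(z+g)|^2$, the Laplacian of $\log s$ on $\mathcal S$ is at least $(2\,\mathrm{tr}(\Pi_{\mathcal S}\Pi)-4)/s\ge0$. Now let $\epsilon\downarrow0$. The other claims follow because $H_jug'$ has the same form as $ug'$, and because sums, exponentials and averages preserve subharmonicity.

(ii) Take $Z=[K^{1/2},0]$. For $g$ supported on the last $n-p\ge p+1$ coordinates, the function equals $F(K+|g|^2uu')$. The mean value inequality gives the first claim. For the second, the first $p+1$ coordinates together contribute a nonnegative amount to $\Delta_uF$. Each of the other $b$ coordinates contributes $2u'(DF)u$. ∎

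**The gradient estimate.**

**Lemma 2** *For $t<r$ and every value of $Z_t$ of full rank,*

$$E\big[(b+\nu)K_r^{-1}+2P_r\,\big|\,Z_t\big]\preceq\Sigma_{t+1:r}^{-1},\qquad0\preceq P_t\preceq\frac\nu b\sum_{r>t}\Sigma_{t+1:r}^{-1}. \tag{6}$$

*Proof.* By Lemma 1 each $v_t$ is row subharmonic and increasing, so $P_t\succeq0$.

Under $\gamma$ and given $Z_t$, the intermediate states can be written as $Z_j=H_jZ_r+G_j$, with the $G_j$ independent of $Z_r$. Write down the density of $Z_r|Z_t$ under $\pi_\nu$ and average it over the rotations $Z_r\mapsto Z_rO$. This shows that $K_r|Z_t$ has density

$$q(K)=h(K)F(K)\exp\{-\tfrac12\mathrm{tr}(\Sigma_{t+1:r}^{-1}K)\},\qquad h(K)=(\det K)^{(b+\nu)/2}v_r(K),$$

where $F(ZZ')$ is an average of the type in Lemma 1(i). In particular $F$ is increasing. For $\tau>0$,

$$1\ge\int_{K\succ0}q(K+\tau uu')\,dK\ge e^{-\tau u'\Sigma_{t+1:r}^{-1}u/2}\,E\Big[\frac{h(K_r+\tau uu')}{h(K_r)}\,\Big|\,Z_t\Big].$$

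The ratio is at least one. Fatou's lemma as $\tau\downarrow0$ therefore gives $E[u'(D\log h)u\,|Z_t]\le\frac12u'\Sigma_{t+1:r}^{-1}u$, which is the first inequality.

For the second, the gradients in $g$ of $\log\det K$ and $\log v_r$ are $2Z'K^{-1}u$ and $2Z'P_ru$. Also $\Delta_u\log\det K=2b\,u'K^{-1}u$. Hence

$$\frac{\Delta_u[(\det K)^{\nu/2}v_r]}{(\det K)^{\nu/2}v_r}=\frac{\Delta_uv_r}{v_r}+\nu\,u'\big[(b+\nu)K^{-1}+4P_r\big]u.$$

The operator $\Delta_u$ commutes with convolution, and $v_T=1$. Iterating, and using the first inequality,

$$\frac{\Delta_uv_t}{v_t}=\nu\sum_{r>t}u'E\big[(b+\nu)K_r^{-1}+4P_r\,\big|\,Z_t\big]u\le2\nu\sum_{r>t}u'\Sigma_{t+1:r}^{-1}u.$$

By Lemma 1(ii) the left side is at least $2b\,u'P_tu$. ∎

**The loss of concavity in one transition.**

**Lemma 3** *Fix $t\ge2$. Let $g$ and $q$ be bounded functions of $K_t$, with $g\in C^1$, such that everywhere*

$$2Dg[U]+D^2\phi_t[U]\le q\quad\text{for all symmetric }U. \tag{7}$$

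*Let $\bar g(K)=E[g(K_t)|K_{t-1}=K]$. Then for all $K\succ0$ and symmetric $X$,*

$$\mathrm{var}(g|K_{t-1}=K)+2D\bar g[X]+D^2\log v_{t-1}[X]\le E[q|K_{t-1}=K]+\tfrac\nu4\|X\|_K^2.$$

*Proof.* Multiplying all states by $\Sigma_t^{-1/2}$, we may assume that $\Sigma_t=I$. Scaling $U$ in (7) shows that $\phi_t$ is concave. Put

$$\vartheta=\frac{\nu\Lambda}{2a}\le\frac{\nu}{4p+3}.$$

Choose a square matrix $L$, with columns $l_j$, such that $K=LL'$ and $X=\sum_j\lambda_jl_jl_j'$. Then $\|X\|_K^2=\sum_j\lambda_j^2$. Condition on $Z_{t-1}=[L,0]$, and let $Y$ be the first $p$ columns of $Z_t$. We have $K_t=YY'+W$, where $W$ comes from the other $n-p$ columns. We integrate out $W$ first and then $Y$.

*Step 1: integration of $W$.* Given $YY'=S$, the matrix $K_t$ has density

$$\det(K_t-S)^a\exp\{\phi_t(K_t)-\tfrac12\mathrm{tr}(K_t-S)-\phi^*(S)\}\quad\text{on }K_t\succ S,$$

where $\phi^*$ is the log normalizing constant. Let $g^*(S)=E[g|S]$. The function that equals $\det^a$ on the positive definite cone and zero outside is $C^2$, because $a>2$. So $\phi^*$ and $g^*$ are $C^2$, also at singular $S$.

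For a symmetric direction $H$, put $\sigma=-a\,\mathrm{tr}(W^{-1}H)$. Differentiation gives

$$Dg^*[H]=\mathrm{cov}(g,\sigma|S),\qquad D^2\phi^*[H]=\mathrm{var}(\sigma|S)-aE[\|H\|_W^2|S].$$

Apply (BL) to $g+\sigma$ as a function of $K_t$. By (7), the expression inside the supremum is

$$2Dg[U]+D^2\phi_t[U]+2a\langle H,U\rangle_W-a\|U\|_W^2\le q+a\|H\|_W^2.$$

Therefore

$$2Dg^*[H]+D^2\phi^*[H]\le q^*:=E[q|S]-\mathrm{var}(g|S). \tag{8}$$

In particular $D^2\phi^*\preceq0$.

Define the matrix $N=N(S)$ by $N^{-1}=I-2D\phi^*(S)$. Direct differentiation, followed by integration by parts in $K_t$, gives

$$N^{-1}=2aE[W^{-1}|S]=I-2E[D\phi_t(K_t)|S].$$

By (5) and (6), $0\preceq2D\phi_t\preceq\nu W^{-1}+2\vartheta I$. Since $\nu/(2a)\le\vartheta$, it follows that $N^{-1}\succeq I-\vartheta N^{-1}-2\vartheta I$. Thus

$$I\preceq N\preceq\frac{1+\vartheta}{1-2\vartheta}\,I. \tag{9}$$

*Step 2: integration of $Y$.* The density of $Y$ is proportional to $\exp\{\phi^*(YY')-\frac12|Y|^2+\sum_jl_j'Y_j\}$, where $Y_j$ is column $j$. The Hessian of its negative logarithm, in direction $V$, is

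$$\mathrm{tr}(V'N^{-1}V)-D^2\phi^*[YV'+VY'],$$

which is positive definite.

Replacing $K$ by $K+\tau X$ amounts to replacing each $l_j$ by $\sqrt{1+\tau\lambda_j}\,l_j$. Up to an affine function of $\tau$, $\log v_{t-1}$ is the log normalizing constant of the density of $Y$. With $\chi=\frac12\sum_j\lambda_jl_j'Y_j$ we obtain

$$D\bar g[X]=\mathrm{cov}(g^*,\chi),\qquad D^2\log v_{t-1}[X]=\mathrm{var}(\chi)-\tfrac14\sum_j\lambda_j^2E(l_j'Y_j).$$

Now (BL), together with (8) for $H=YV'+VY'$, gives $\mathrm{var}(g^*+\chi)\le E[q^*+\frac14\sum_j\lambda_j^2\,l_j'Nl_j]$. Since $\mathrm{var}(g)=\mathrm{var}(g^*)+E\,\mathrm{var}(g|S)$,

$$\mathrm{var}(g)+2D\bar g[X]+D^2\log v_{t-1}[X]\le Eq+\tfrac14\sum_j\lambda_j^2\,E(l_j'Nl_j-l_j'Y_j). \tag{10}$$

*Step 3: the size of the loss.* Minus the gradient in $Y_j$ of the log density of $Y$ is $\xi_j=N^{-1}Y_j-l_j$. Integration by parts gives $E(\xi_j'Y_j)=p$. Moreover $\xi_j'N\xi_j=\xi_j'Y_j+l_j'Nl_j-l_j'Y_j$. So by (9),

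$$E(l_j'Nl_j-l_j'Y_j)=E(\xi_j'N\xi_j)-p\le\frac{1+\vartheta}{1-2\vartheta}E|\xi_j|^2-p. \tag{11}$$

Consider the joint density of $Z_t$ and all later increments. Minus its log gradient in $Y_j$ is

$$\zeta_j=Y_j-l_j-\nu\sum_{r\ge t}K_r^{-1}Z_{r,j},$$

where $Z_{r,j}$ is column $j$ of $Z_r$. We have $\xi_j=E[\zeta_j|Y]$.

For a column $z$ of $Z_r$, the divergence of $K_r^{-1}z$ in $z$ is

$$(1-z'K_r^{-1}z)\,\mathrm{tr}K_r^{-1}-z'K_r^{-2}z\ge-\mathrm{tr}K_r^{-1},$$

because $zz'\preceq K_r$. Using integration by parts, then (6) and (5),

$$E|\xi_j|^2\le E|\zeta_j|^2=E\,\mathrm{div}\,\zeta_j\le p+\nu\sum_{r\ge t}E\,\mathrm{tr}K_r^{-1}\le p(1+\vartheta).$$

Hence (11) is at most

$$p\,\frac{\vartheta(4+\vartheta)}{1-2\vartheta}\le\nu\,\frac{p(16p+13)}{(4p+1)(4p+3)}\le\nu.$$

Substituting in (10) proves the lemma. ∎

**Backward induction.** Let $f_t=E[f|K_{1:t}]$. This function is bounded and $C^1$, because the past enters only through $f$ and a Gaussian kernel. Define

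$$q_t=\frac4\nu E\Big[\sum_{r\ge t}\mathrm{tr}[(K_r\nabla_rf)^2]\,\Big|\,K_{1:t}\Big]-\mathrm{var}(f|K_{1:t}).$$

We claim that, with derivatives taken in $K_t$,

$$2Df_t[X]+D^2\phi_t[X]\le q_t\quad\text{for all }X. \tag{12}$$

We use the elementary bound

$$2\,\mathrm{tr}(X\nabla_rf)\le\tfrac\nu4\|X\|_{K_r}^2+\tfrac4\nu\mathrm{tr}[(K_r\nabla_rf)^2]. \tag{13}$$

It proves (12) for $t=T$, since $D^2\phi_T[X]=-\frac\nu2\|X\|_{K_T}^2$.

Suppose that (12) holds at $t\ge2$. Freeze $K_{1:t-1}$ as arguments of $f_t$ and $q_t$, and apply Lemma 3 with $g=f_t$ and $q=q_t$. The chain rule gives

$$Df_{t-1}[X]=D\bar g[X]+E[\mathrm{tr}(X\nabla_{t-1}f)|K_{1:t-1}],$$

$$D^2\phi_{t-1}[X]=D^2\log v_{t-1}[X]-\tfrac\nu2\|X\|_{K_{t-1}}^2.$$

Half of the last term absorbs the loss in Lemma 3, and the other half absorbs the first term of (13). What remains equals $q_{t-1}$, by the law of total variance. This proves (12).

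Taking $f=0$ shows that each $\phi_t$ is concave. For $\nu=1$, $\log p(y_{t:T}|K_t)$ differs from $\phi_t$ by an affine function, so it is concave too.

Finally, the density of $K_1$ is proportional to $(\det K)^{b/2}\exp\{\phi_1(K)-\frac12\mathrm{tr}(\Sigma_1^{-1}K)\}$. By (BL) and (12), $\mathrm{var}(f_1)\le Eq_1$. This is (3). ∎

### Proof of Proposition 3

We first find the image of Lebesgue measure under $Z\mapsto B$. The matrix $K_1$ contributes $(\det K_1)^{b/2}$. Given $Z_{t-1}$, split $Z_t$ into its projection on the row space of $Z_{t-1}$ and a residual. The projection corresponds linearly to $C_t$, which contributes the factor $(\det K_{t-1})^{-p/2}$. The residual has $n-p$ coordinates per row and Gram matrix $W_t$, which contributes $(\det W_t)^a$.

The density of $Z|w$ is $\prod_t(\det K_t)^{(\nu+m)/2}$ times the exponential of a linear function of $B$. This gives (4).

The Schur complement $W_t$ is matrix concave in $B_t$, so $\log\det W_t$ is concave. When $\nu+m\ge p$, every $\det K_t$ in (4) has a nonnegative exponent. ∎

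### Proof of Proposition 4

We prove a more general inequality. For $0<\nu\le1$, $m\ge0$ and square integrable $f(B)$,

$$\mathrm{var}(f)\le(1+2m/\nu)\,E\,\mathrm{var}(f|w). \tag{14}$$

The argument combines the maximal correlation formula of Liu et al. (1994) with a Poincaré inequality. Chen et al. (2022) obtain a bound of the same kind for Gaussian auxiliary noise.

Let $g(w)$ be bounded and put $F=E[g|K_{1:T}]$. The score of $w$ in direction $(X_1,\dots,X_T)$ has variance $\frac m2\sum_t\|X_t\|_{K_t}^2$. By the Cauchy–Schwarz inequality,

$$\sum_t\mathrm{tr}[(K_t\nabla_tF)^2]\le\tfrac m2\,\mathrm{var}(g|K_{1:T}).$$

Proposition 2 then gives $\mathrm{var}(F)\le(2m/\nu)(\mathrm{var}(g)-\mathrm{var}(F))$. Thus $g\mapsto E[g|B]=F$ has squared norm at most $2m/(\nu+2m)$ on centered functions. The same holds for its adjoint $f\mapsto E[f|w]$, and this is (14).

The Dirichlet form of the w-Gibbs is $E\,\mathrm{var}(f|w)$. Taking $\nu=1$ and $m=p-1$ completes the proof. ∎

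### Proof of Proposition 5

We first transfer the Poincaré inequality to the coordinates $\eta$.

**Lemma 4** *For bounded $C^1$ functions $f(\eta)$ with bounded gradient,*

$$\mathrm{var}(f)\le c_\nu E|\nabla f|^2,\qquad c_\nu=24\,npT^2/\nu.$$

*Proof. Step 1: functions of $B$.* For a direction $\dot B$, let $\omega_t=\|\dot B_t\|_{B_t}$ and $\|\dot B\|^2=\sum_{t\ge2}\omega_t^2$. Let $\|\cdot\|_*$ be the dual norm.

Take $m=b$ in (4), and use $\det B_t=\det K_{t-1}\det W_t$ and $a+p/2=b/2$. The density becomes $\prod_t(\det B_t)^a$ times a log-concave function. So its negative log Hessian is at least $a\|\dot B\|^2$. By (14) and (BL), a bounded $C^1$ function $f_0(B)$ satisfies

$$\mathrm{var}(f_0)\le\frac{1+2b/\nu}{a}E\|Df_0\|_*^2\le\frac5\nu E\|Df_0\|_*^2. \tag{15}$$

*Step 2: the law of $Z|B$.* Let $K_t=L_tL_t'$ and $B_t=\mathcal L_t\mathcal L_t'$ be Cholesky factorizations. The $p\times2p$ matrix $J_t=L_t^{-1}[0,I_p]\mathcal L_t$ has orthonormal rows. Choose $\bar J_t\in SO(n)$ whose first $p$ rows are $[J_t,0]$.

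Let $\Theta_1$ be uniform on $SO(n)$. For $t\ge2$ let $\Theta_t=\mathrm{diag}(I_p,\Theta_t^0)$, with $\Theta_t^0$ uniform on $SO(n-p)$. Take these matrices to be independent, and set

$$O_1=\Theta_1,\qquad O_t=\bar J_t\Theta_tO_{t-1},\qquad Z_t=[L_t,0]\,O_t.$$

Then

$$\begin{pmatrix}Z_{t-1}\\Z_t\end{pmatrix}=[\mathcal L_t,0]\,\Theta_tO_{t-1}. \tag{16}$$

So the residual of $Z_t$ is uniformly oriented in the orthogonal complement of the rows of $Z_{t-1}$. This is the law of $Z|B$, because the density of $\pi_\nu$ depends only on $B$. It does not depend on the choice of $\bar J_t$.

Moving $\Theta_t$ at unit speed multiplies $Z_t,\dots,Z_T$ on the right by a common rotation that fixes $Z_{t-1}$. It therefore moves $\eta$ at speed at most $|\eta|$.

In the Frobenius metric $SO(k)$ has Ricci curvature $(k-2)/4$ (Anderson et al. (2010, Appendix F)). By Lichnerowicz's theorem its Poincaré constant is at most 1 for $k\ge6$. Tensorizing over the $T$ rotations,

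$$\mathrm{var}(f|B)\le T\,E[\,|\eta|^2|\nabla f|^2\,|B]. \tag{17}$$

*Step 3: moving $B$.* Now move $B$ with the $\Theta_t$ held fixed. The matrix $\mathcal T_t=\mathcal L_t^{-1}\dot{\mathcal L}_t$ is triangular and $|\mathcal T_t+\mathcal T_t'|=\omega_t$. Hence $|\mathcal T_t|\le\omega_t/\sqrt2$. Similarly $|L_t^{-1}\dot L_t|\le\omega_t/\sqrt2$, since $\|\dot K_t\|_{K_t}\le\omega_t$. Therefore

$$|\dot J_t|=|J_t\mathcal T_t-L_t^{-1}\dot L_tJ_t|\le\sqrt2\,\omega_t.$$

We can move the completion so that the skew matrix $\dot{\bar J}_t\bar J_t'$ has zero lower right block. Then $|\dot{\bar J}_t|\le2\omega_t$, and so $|\dot O_t|\le2\sum_{j\le t}\omega_j$.

It follows that the derivative of (16) equals (16) multiplied on the right by a matrix of norm at most $2\sum_j\omega_j\le2\sqrt T\|\dot B\|$. Each $\eta_t$ is a fixed matrix times one of the matrices (16). Thus $|\dot\eta|\le2\sqrt T|\eta|\,\|\dot B\|$, and $f_0=E[f|B]$ satisfies

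$$\|Df_0\|_*^2\le4T\,E[\,|\eta|^2|\nabla f|^2\,|B].$$

Together with (15) and (17), this gives

$$\mathrm{var}(f)\le\frac{21T}\nu E\big[|\eta|^2|\nabla f|^2\big] \tag{18}$$

for bounded $f$ that are $C^1$ away from the origin.

*Step 4: removing the weight.* We separate the radius as in Bobkov (2003). The function $e^{\nu\ell}$ is homogeneous of degree $\nu pT$. So $|\eta|^2$ is chi squared with $(n+\nu)pT$ degrees of freedom, and is independent of $\eta/|\eta|$.

Given the direction, (BL) bounds the variance of $f$ by the mean square of its radial derivative. Apply (18) to $E[f\,|\,\eta/|\eta|\,]$ and use the Cauchy–Schwarz inequality in the radius. This bounds the remaining variance by $(21T/\nu)E|\eta|^2$ times the mean square of the tangential gradient. Since $21(n+1)\le24n$, the lemma follows. ∎

**The proposal.** Write $h=\nu\ell$. Let $\tilde E$ denote expectation over the proposal $\tilde\eta$ given $\eta$, and put $\mu(\eta)=\tilde Eh(\tilde\eta)$. We claim that for every $\eta$,

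$$\mu(\eta)\ge h(\eta)-\tfrac12,\qquad\tilde E\big(h(\tilde\eta)-\mu(\eta)\big)^2\le T^2/5. \tag{19}$$

The factor $\sqrt{1-\delta^2}$ lowers $h$ by at most $\frac{pT}2\log(1+1/(pT))\le\frac12$. The noise added to each $Z_t$ is a sum of independent terms $ug'$ with $g$ standard normal. By Lemma 1(i), adding them cannot lower the mean of $\log\det K_t$. This proves the first inequality.

For the second, standardize the noise in $Z_t$, which changes $\log\det K_t$ by a constant. The Gaussian Poincaré inequality bounds the variance of $\frac12\log\det K_t$ by the mean of $\mathrm{tr}K_t^{-1}$. Given the other rows, each diagonal entry of $K_t^{-1}$ is the inverse of a noncentral chi squared with $n-p+1$ degrees of freedom. So this mean is at most $p/b\le1/5$. Summing the $T$ standard deviations gives (19).

**The spectral gap.** Let $f$ be bounded and measurable, and define

$$u=\frac1{1+e^{\mu(\eta)-h(\tilde\eta)}},\qquad\bar f(\eta)=\frac{\tilde E[uf(\tilde\eta)]}{\tilde Eu},\qquad d(\eta)=\tilde E\big[u\,(f(\tilde\eta)-f(\eta))^2\big].$$

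By (19) the acceptance probability is at least $e^{-1/2}u$. Hence $Ed\le4e^{1/2}\mathcal E(f)$, where $\mathcal E$ is the Dirichlet form of the algorithm.

Cantelli's inequality shows that $h(\tilde\eta)\ge\mu(\eta)-1$ with probability at least $1/(1+T^2/5)$. So $\tilde Eu\ge1/(2T^2)$. Under the proposal reweighted by $u$, the mean square of $f(\tilde\eta)-f(\eta)$ is therefore at most $2T^2d$. This bounds both $(\bar f-f)^2$ and the reweighted variance of $f(\tilde\eta)$.

The derivative of $\bar f$ in a unit direction is the reweighted covariance of $f(\tilde\eta)$ with a score that has two parts.

- The part from the Gaussian kernel has reweighted second moment at most $2T^2/\delta^2$.
- The part from $\log u$ is bounded by $|\nabla\mu|$. This is at most $T/(\sqrt5\,\delta)$, by (19) and the Cauchy–Schwarz inequality.

Thus $\bar f$ is $C^1$ with $|\nabla\bar f|^2\le2T^2d\,(2T/\delta)^2$. By Lemma 4,

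$$\mathrm{var}(f)\le2E(f-\bar f)^2+2\,\mathrm{var}(\bar f)\le\big(4T^2+16c_\nu T^4\delta^{-2}\big)Ed\le\frac{5000\,np^2T^7}{\nu}\,\mathcal E(f),$$

where we used $\delta^{-2}\le\frac32pT$. This is the stated gap.

**The initial draw.** Let $\bar\ell=\ell-E_\gamma\ell=\sum_t\bar\ell_t$, where $\bar\ell_t$ is $\frac12\log\det K_t$ minus its mean. By the Bartlett decomposition, under $\gamma$ each $\bar\ell_t$ is a centered sum of independent variables $\frac12\log\chi^2_k$, for $k=n-p+1,\dots,n$.

Let $\Psi$ be the digamma function. Convexity of $\log\Gamma$ gives, for $s\ge-1$,

$$\log E_\gamma e^{s\bar\ell_t}\le\sum_k\frac s2\Big[\Psi\Big(\frac{k+s}2\Big)-\Psi\Big(\frac k2\Big)\Big].$$

Take $s=2T$ and $s=-1$, and use $\log(z-1)\le\Psi(z)\le\log z$ and $k\ge5p+5$. Jensen's inequality over $t$ then yields

$$E_\gamma e^{2\bar\ell}\le T^{pT},\qquad E_\gamma e^{-\bar\ell/T}\le2. \tag{20}$$

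By Markov's inequality, the event $\bar\ell\ge-T\log(4/\epsilon)$ has $\gamma$-probability at least $1-\epsilon/2$. Conditioned on this event, $\gamma$ has density at most $\beta=2T^{pT/2}(4/\epsilon)^T$ with respect to $\pi_\nu$.

The chain is reversible and holds with probability at least $1/2$. After $i$ iterations its total variation distance from $\pi_\nu$ is therefore at most $\epsilon/2+\frac12\sqrt\beta\,(1-\mathrm{gap})^i$. Since $\log\beta=O(pT\log(T/\epsilon))$, the result follows. ∎

### Proof of Proposition 6

By Proposition 1 it suffices to estimate $\mathcal I(1)$. We use the standard product estimator (see Štefankovič et al. (2009)). Let $M=\lceil pT\log T\rceil$, and take independent draws $\eta^{(i)}\sim\pi_{i/M}$ for $i=0,\dots,M-1$. The product $\prod_ie^{\ell(\eta^{(i)})/M}$ has mean $\mathcal I(1)$.

Put $F(s)=\log E_\gamma e^{s\bar\ell}$, which is convex and nonnegative. The second moment of the product, divided by its squared mean, telescopes to

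$$\exp\{F(1+1/M)-F(1)-F(1/M)\}\le\exp\{F(2)/M\}\le e,$$

where the last step uses (20).

By Chebyshev's inequality, the average of $k=\lceil16/\epsilon^2\rceil$ independent copies has relative error above $\epsilon$ with probability at most $1/8$.

Draws from $\pi_0=\gamma$ are exact. Replace each of the other draws by the output of an independent η-Metropolis run with total variation error $1/(8kM)$. This adds at most $1/8$ to the probability of failure. Every run has $\nu\ge1/M$, so by Proposition 5 the total number of operations is polynomial in $p$, $n$, $T$ and $1/\epsilon$. ∎
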